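# Unbiased Risk Estimation for Discontinuous Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which losses allow the risk of every estimator of a normal covariance matrix, smooth or not, to be estimated without bias. For risk differences of finitely valued rules and $n\ge p+1$ observations in dimension $p$, the answer is exact: the increments of the loss must be holomorphic in the true covariance and bounded on Siegel discs. This criterion is not sufficient at $n=p$, and only trivial losses qualify when $n<p$. The construction rests on a derivative-free counterpart of the Stein–Haff identity. It has a sharp dimension-free variance bound and, for smooth statistics, an error of order $n^{-1/2}$ up to logarithms when $p/n\to c<1$. We obtain unbiased risk estimators under the Frobenius, Bures, Hellinger and geodesic losses for a spiked estimator whose rank is chosen from the data. Under the invariant quadratic loss this estimator has none, and no invertible estimator has one when $p>n$.

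## 1. Introduction

Estimators of large covariance matrices are often designed and tuned through an unbiased risk estimator (URE), a statistic whose expectation equals the risk whatever the true covariance $\Sigma$. For normal data the standard tool is the integration by parts formula of Stein (1986) and Haff (1979). It trades factors of $\Sigma^{-1}$ for derivatives of the estimator, so it suits losses that are polynomial in $\Sigma^{-1}$ and estimators that are smooth.

The study of the spiked model by Chételat and Wells (2014) shows what these constraints cost. Their target is the Frobenius loss, but to obtain a URE they pass to the Haff loss
$$L_H(\hat\Sigma,\Sigma)=\operatorname{tr}\big[(\hat\Sigma\Sigma^{-1}-I)^2\big]/p .$$
Their formula requires the number of spikes to be independent of the data, although the estimator they recommend selects it from the data. It also requires $n\ge p+1$, and they suggest that a formula for $p>n$ simply remains to be found. This raises a question that does not seem to have been asked: which losses admit a URE for *every* estimator, and from what sample size?

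The answer reverses the usual preference. When $n\ge p+1$, every estimator of finite Frobenius risk has a URE, however irregular it is. Under a moment condition the same holds for the Bures and Hellinger losses, and for the geodesic loss if the estimator is semialgebraic. By contrast, a single jump can rule out a URE under the Haff loss. When $p>n$ no invertible estimator has a Haff URE, and restricting the truth to have one spike does not produce one of finite variance.

Exact UREs under the Frobenius loss are known for estimators that are linear in the sample covariance matrix (Lescornel et al., 2011; Yi and Zou, 2013). Chalvidal et al. (2026) treat nonlinear estimators with an asymptotically unbiased surrogate. Under the Haff loss, Konno (2009) and Chételat and Wells (2015) cover smooth singular estimators. For a normal mean, Mikkelsen and Hansen (2016) identify the surface terms that jumps add to Stein's formula and estimate them approximately. The preprint arXiv:2612.19971 estimates the squared Bures distance between two unknown covariance matrices without bias, but there neither argument is an estimator. Donoho et al. (2018) show how strongly optimal shrinkage depends on the loss. We know of no earlier URE for general estimators under the Bures, Hellinger or geodesic loss, and of no classification of losses.

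Two ingredients are borrowed. Finding unbiased estimators by Laplace inversion goes back at least to Washio et al. (1956). At a fixed $\Sigma$, our basic inequality is a statistical form of the subnormality of multiplication operators on symmetric domains (Bagchi and Misra, 1996; Arazy and Upmeier, 2003). The contribution here is the classification, the treatment of losses in which estimator and truth do not separate, the high-dimensional error bound and the impossibility results.

Section 2 builds the risk estimators. Section 3 gives the classification, the error bound and the results on the Haff loss. Section 4 treats a spiked estimator, Section 5 collects remarks, and Section 6 contains the proofs.

**Notation.** Let $\mathbb S$ be the real symmetric $p\times p$ matrices, $d=\dim\mathbb S$, $\mathcal P$ the positive definite cone and $\mathcal T=\mathcal P+i\mathbb S$. Inversion maps $\mathcal T$ onto itself. We write $A\cdot B=\operatorname{tr}(AB)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. For a statistic $h$, put $\|h\|_\Sigma=(E_\Sigma|h|^2)^{1/2}$, and call $h$ *square integrable* if this is finite for every $\Sigma\in\mathcal P$. Throughout, $\Omega=\Sigma^{-1}$ and $\mathcal Lu(Z)=\int_{\mathcal P}u(W)e^{-Z\cdot W}dW$. Constants $C$ may change from line to line.

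## 2. Construction

Let $X$ have $n$ independent $N_p(0,\Sigma)$ rows, with $\Sigma\in\mathcal P$. Put $S=X'X/n$ and $W=X'X/2$. The law of $W$ is
$$\det(\Omega)^{n/2}e^{-\Omega\cdot W}\nu_n(dW).$$
If $n\ge p$, then $\nu_n$ is a multiple of $\det(W)^{(n-p-1)/2}dW$ on $\mathcal P$. If $n<p$, it is carried by the positive semidefinite matrices of rank $n$, all of which lie in its support. By sufficiency and completeness, an unbiased estimator may be taken to be a function of $W$, and is then unique.

The Siegel disc centered at $\Sigma$ is
$$D_\Sigma=\big\{\Sigma^{1/2}(I+\zeta)\Sigma^{1/2}:\ \zeta\in\mathbb S+i\mathbb S,\ \|\zeta\|<1\big\}=\big\{\Psi\in\mathcal T:\ \operatorname{Re}\Psi^{-1}\succ\Omega/2\big\}.$$
For $p=1$ it is the disc with center and radius $\sigma^2$.

**Definition 1.** A matrix-valued function $m$ on $\mathcal P$ is *disc-bounded* if it extends holomorphically to $\mathcal T$ and $[m]_\Sigma=\sup_{\Psi\in D_\Sigma}\|m(\Psi)\|$ is finite for every $\Sigma\in\mathcal P$.

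Thus $\Sigma$ is disc-bounded and $\Sigma^{-1}$ is not. A disc-bounded factor can be absorbed into an expectation at no cost in smoothness.

**Theorem 1.** *Let $n\ge p+1$ and let $m$ be disc-bounded. For every square integrable vector statistic $h$ of matching size, there is a unique function $T_mh$ of $S$ such that, for all $\Sigma\in\mathcal P$,*
$$E_\Sigma[T_mh]=m(\Sigma)E_\Sigma[h]\qquad\text{and}\qquad\|T_mh\|_\Sigma\le[m]_\Sigma\|h\|_\Sigma .$$
*The constant $[m]_\Sigma$ is the best possible for each $n$, $p$, $m$ and $\Sigma$.*

When $h$ is a function of $W$, Fourier inversion in $L^2$ gives, with $a=(n-p-1)/2$ and $Z=I+i\Xi$,
$$T_mh(W)=\frac{\det(W)^{-a}}{(2\pi)^d}\int_{\mathbb S}e^{Z\cdot W}m(Z^{-1})\,\mathcal L[h\det{}^{a}](Z)\,d\Xi. \tag{2.1}$$
For $p=1$ and $m(\sigma^2)=\sigma^2$, this is the gamma identity of Hudson (1978) read backwards.

Consider first the losses $L_\alpha(\hat\Sigma,\Sigma)=|\hat\Sigma^\alpha-\Sigma^\alpha|^2/p$ for $\alpha>0$. The case $\alpha=1$ is the Frobenius loss, and for other $\alpha$ we require $\hat\Sigma\succeq0$.

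**Proposition 1.** *Let $n\ge p+1$. Every estimator of finite $L_\alpha$ risk has the URE*
$$U_\alpha=\big(|h|^2-2T_mh+T_{m'}1\big)/p,$$
*where $h=\hat\Sigma^\alpha$, $m(\Sigma)$ is the linear functional $A\mapsto\Sigma^\alpha\cdot A$, and $m'(\Sigma)=\operatorname{tr}\Sigma^{2\alpha}$.*

Many geometric losses do not separate in this way. They have the form $\ell(A\Sigma)$, a symmetric function of the eigenvalues $\lambda_1,\dots,\lambda_p$ of $A\Sigma$, where $A=\hat\Sigma^{\pm1}$. Write $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$ and $\tau(A)=\|A\|+\|A^{-1}\|$.

**Theorem 2.** *Let $n\ge p+1$. Let $\ell$ be symmetric and holomorphic on $\{\lambda\in(\mathbb C\setminus\{0\})^p:\max_i|\arg\lambda_i|<\vartheta\}$ for some $\vartheta\in(\pi/2,\pi)$. Let $s\ge0$, and let $A$ be a $\mathcal P$-valued statistic such that for each $\Sigma$ there is a $t>0$ with*
$$E_\Sigma\big[\operatorname{cond}(A)^{p^2/8}\,\tau(A)^t\,(1+\|A\|)^{2s}\big]<\infty. \tag{2.2}$$
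*Then $E_\Sigma[\ell(A\Sigma)]$ has a square integrable unbiased estimator in each of the following cases:*

*(i) $|\ell(\lambda)|\le C(1+\max_i|\lambda_i|)^s$;*

*(ii) $A$ is a semialgebraic function of $S$, and $|\ell(\lambda)|\le C_\epsilon\max_i(|\lambda_i|^\epsilon+|\lambda_i|^{-\epsilon})$ for every $\epsilon>0$.*

Case (i) covers the Bures loss $\operatorname{tr}\hat\Sigma+\operatorname{tr}\Sigma-2\sum_i\lambda_i^{1/2}$, with $A=\hat\Sigma$ and $s=1/2$. With $A=\hat\Sigma^{-1}$ and $s=0$, it covers the Hellinger loss $1-H$, where $H=\prod_i\big(2\lambda_i^{1/2}/(1+\lambda_i)\big)^{1/2}$. For the same $A$ and $s$, case (ii) covers the Bhattacharyya loss $-\log H$ and the geodesic loss $\sum_i\log^2\lambda_i$. Any estimator assembled from finitely many spectral decompositions, algebraic operations and comparisons is semialgebraic, so thresholding and rank selection are allowed.

## 3. Properties

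We now show that the hypotheses of Theorem 1 are forced. To separate discontinuity from questions of integrability, we consider rules with finitely many values. We work with risk differences because adding a function of $\Sigma$ to a loss changes no comparison.

**Definition 2.** A real loss $L(a,\Sigma)$, on any action space, is *universal* at $(n,p)$ if the difference in risk between any two measurable, finitely valued rules has an unbiased estimator. Its *increments* are the functions $L(a,\cdot)-L(b,\cdot)$.

**Theorem 3.**

*(i) If $n\ge p+1$, a loss is universal if and only if its increments are disc-bounded.*

*(ii) If $n=p$, this condition is necessary but not sufficient.*

*(iii) If $n<p$, a loss is universal if and only if its increments are constant.*

The next result shows that $T_mh$ also tracks the unobservable quantity $m(\Sigma)h$ in high dimensions. It plays the role that the second-order Stein bound of Bellec and Zhang (2021) plays for a normal mean. Let $\nabla h$ denote the weak gradient with respect to the standardized data $X\Sigma^{-1/2}$.

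**Theorem 4.** *Suppose $p\le cn$ for some $c<1$. For every disc-bounded row vector $m$, every square integrable function $h$ of $S$ with a weak gradient, and every $\Sigma$,*
$$\|T_mh-m(\Sigma)h\|_\Sigma\le C\,\frac{\log^{5/2}n}{\sqrt n}\,[m]_\Sigma\big(\|h\|_\Sigma+\|\nabla h\|_\Sigma\big),$$
*where $C$ depends only on $c$.*

The rate is optimal up to the logarithm, as $m(\Sigma)=\Sigma_{11}$ and $h=1$ show.

**Proposition 2.** *Suppose $p\le cn$ with $c<1$, and $\|\Sigma\|\le M$. Let $\hat\Sigma^\alpha=\psi(S)+\Delta$, where $\psi$ is a Lipschitz function applied to the eigenvalues and $\Delta$ is any square integrable statistic. Then*
$$E_\Sigma\big[(U_\alpha-L_\alpha(\hat\Sigma,\Sigma))^2\big]\le C\left(\frac{\log^5n}{n}+\frac{E_\Sigma|\Delta|^2}{p}\right),$$
*where $C$ depends only on $c$, $M$, $\alpha$ and $\psi$.*

The increments of the Haff loss are not disc-bounded, so by Theorem 3 it is never universal. It fails for estimators of practical interest.

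**Theorem 5.** *Let $\hat\Sigma\succeq0$ be a function of $S$ with finite Haff risk.*

*(i) Let $n\ge p$. Suppose that near some $S_0\in\mathcal P$ we have $\hat\Sigma=A_\pm(S)$ almost everywhere on $\{\pm q(S)>0\}$, where $A_\pm$ are continuous and $q$ is smooth with $q(S_0)=0$. Let $N$ be the gradient of $q$ at $S_0$. If $\operatorname{tr}[(A_+(S_0)N)^2]\ne\operatorname{tr}[(A_-(S_0)N)^2]$, then $\hat\Sigma$ has no Haff URE.*

*(ii) Let $n<p$, and suppose that with positive probability the range of $\hat\Sigma$ is not contained in that of $S$. Then $\hat\Sigma$ has no Haff URE.*

*(iii) In the situation of (ii), suppose a statistic is unbiased for the Haff risk merely at the matrices $I+\gamma vv'$ with $\gamma>0$ and $|v|=1$. Then it has infinite variance at each of them.*

Parts (ii) and (iii) apply to every spiked estimator $\hat\Gamma+\hat\sigma^2I$ with $\hat\Gamma\succeq0$ and $\hat\sigma^2>0$. The formula for $p>n$ envisaged by Chételat and Wells (2014) therefore does not exist.

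## 4. Application

### 4.1. Example

Let $S=\sum_kl_ko_ko_k'$ with $l_1>\dots>l_p$. Put $\bar l_r=(p-r)^{-1}\sum_{j>r}l_j$ and $b=(1+\sqrt{p/n})^2$, and fix an integer $1\le R\le p/2$. Let $\hat\rho$ be the smallest $r\in\{0,\dots,R\}$ with $l_{r+1}\le b\,\bar l_r$, or $R$ if there is none. Define
$$\hat\Sigma=\bar l_{\hat\rho}\,I+\sum_{k\le\hat\rho}\tilde\gamma_k\,o_ko_k',\qquad \tilde\gamma_k=\sum_{j>\hat\rho}l_j\Big/\sum_{j>\hat\rho}\frac{l_j}{l_k-l_j}. \tag{4.1}$$
The spike estimates and the threshold test are those of Chételat and Wells (2014). We estimate the noise by the bulk average because it is always positive.

**Proposition 3.** *Let $n>p\ge7$. The estimator (4.1) has a square integrable URE under every $L_\alpha$ and under the Bures, Hellinger, Bhattacharyya and geodesic losses. It has no URE under the Haff loss.*

These UREs account exactly for the selection of the rank, whether or not the truth is spiked.

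### 4.2. Comparison of Losses

The table summarizes the case $n\ge p+1$. Each "no" follows from Theorem 3 by restricting an increment between two scalar matrices to $\Sigma=\sigma^2I$. The restriction is either unbounded as $\sigma^2\to0$ or not analytic.

| Loss | Universal | Availability of a URE |
|---|---|---|
| Frobenius, $L_\alpha$ | yes | every estimator of finite risk |
| Bures, Hellinger | yes | every estimator satisfying (2.2) |
| Geodesic, Bhattacharyya | no | every semialgebraic estimator satisfying (2.2) |
| Haff | no | can fail because of one jump |
| Operator norm, nuclear norm | no | fails even for constant estimators |

## 5. Comments

The proof of Theorem 1 applies unchanged to two independent samples, with the cone $\mathcal P\times\mathcal P$. For $\Psi_1,\Psi_2\in\mathcal T$, each eigenvalue of $\Psi_1\Psi_2$ is a ratio $v^*\Psi_2v/v^*\Psi_1^{-1}v$ and so avoids $(-\infty,0]$. Hence $\operatorname{tr}(\Psi_1\Psi_2)^{1/2}$ is holomorphic and bounded on products of discs. The squared Bures distance between two unknown covariance matrices therefore has an unbiased estimator of finite variance once each centered sample has $p+1$ observations.

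Several limitations remain. Theorem 3 concerns finitely valued rules, and for general estimators Theorem 2 gives only sufficient conditions. We have not characterized the universal losses at $n=p$. The variance bounds behind Theorem 2 depend on the dimension, so we claim no analogue of Proposition 2 for the Bures or geodesic loss. Normality is used throughout. Finally, (2.1) is an integral in $p(p+1)/2$ variables, and we have no fast way to evaluate it.

## 6. Technical Results and Proofs

Suppose $h(W)$ is integrable under every $P_\Sigma$. Then
$$E_\Psi h=\det(Z)^{n/2}\int h\,e^{-Z\cdot W}d\nu_n,\qquad Z=\Psi^{-1},$$
is holomorphic in $\Psi\in\mathcal T$. An identity between holomorphic functions that holds on an open subset of $\mathcal P$ holds on $\mathcal T$. Relative to a fixed $\Sigma$, we have $E_\Psi h=E_\Sigma[\Lambda_\Psi h]$, where
$$\Lambda_\Psi=\det(\Sigma Z)^{n/2}e^{-(Z-\Omega)\cdot W}.$$
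This likelihood ratio lies in $L^2(P_\Sigma)$ when $\Psi\in D_\Sigma$, and it is bounded when $\Psi$ is real with $\Psi\preceq\Sigma$.

### 6.1. Proofs for Section 2

We use the Paley–Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III, Theorem 3.1). It states that if $F$ is holomorphic on $\mathcal T$ and $\sup_{B\in\mathcal P}\int|F(B+i\Xi)|^2d\Xi<\infty$, then $F=\mathcal Lu$ for some $u\in L^2(\mathcal P)$, and the supremum equals $(2\pi)^d\int|u|^2$.

**Proof of Theorem 1.** After conditioning, we may assume that $h$ is a function of $W$.

First let $n=p+1$, so that $\nu_n$ is a multiple of Lebesgue measure on $\mathcal P$. Put $F(Z)=m(Z^{-1})\mathcal Lh(Z)$. For $B\in\mathcal P$, Plancherel's theorem gives
$$\int|F(\Omega/2+B+i\Xi)|^2d\Xi\le(2\pi)^d[m]_\Sigma^2\int_{\mathcal P}|h|^2e^{-\Omega\cdot W}dW .$$
Apply the Paley–Wiener theorem to $F(\Omega/2+\cdot)$. It yields a function $u$ on $\mathcal P$ with $F=\mathcal Lu$ on $\{\operatorname{Re}Z\succ\Omega/2\}$ and $\|u\|_\Sigma\le[m]_\Sigma\|h\|_\Sigma$. By uniqueness of Laplace transforms, $u$ does not depend on $\Sigma$. Evaluating at $Z=\Omega$ shows that $T_mh=u$ has the required mean.

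For larger $n$, write $W=W_1+W_2$, where $W_1$ comes from the first $p+1$ rows. On finite sums of products $h_1(W_1)h_2(W_2)$ of bounded functions, apply the preceding operator in $W_1$ and then condition on $W$. By independence, both assertions hold for such sums.

Choose such sums $h^{(j)}$ with $\|h-h^{(j)}\|_{jI}\le e^{-j}$. Since $dP_\Sigma/dP_{jI}\le(j^p/\det\Sigma)^{n/2}$ for large $j$, they converge to $h$ in every $L^2(P_\Sigma)$. Their images are Cauchy in every $L^2(P_\Sigma)$, and they have a common limit because the $P_\Sigma$ are equivalent. This limit is $T_mh$.

Finally, suppose the inequality holds at $\Sigma$ with a constant $K$. For $\Psi\in D_\Sigma$ and bounded $h$,
$$\big|m(\Psi)E_\Sigma[\Lambda_\Psi h]\big|=\big|E_\Sigma[\Lambda_\Psi T_mh]\big|\le K\|\Lambda_\Psi\|_\Sigma\|h\|_\Sigma .$$
Letting $h$ tend to $\overline{\Lambda_\Psi}\,x$ for a unit vector $x$ gives $\|m(\Psi)\|\le K$. ∎

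The construction gives a finer bound. Let $f$ be the density of $W_1$, extended by zero. Put $g(V)=h(V+W_2)f(V)^{1/2}$, and let $\mathcal Fg$ be its Fourier transform in $V$. The measure $\mu_h(d\Xi)=(2\pi)^{-d}E_\Sigma|\mathcal Fg(\Xi)|^2d\Xi$ has mass $\|h\|_\Sigma^2$, and
$$\|T_mh\|_\Sigma^2\le\int\big\|m\big((\Omega/2+i\Xi)^{-1}\big)\big\|^2\mu_h(d\Xi). \tag{6.1}$$
For sums of products this is Plancherel's theorem on $\operatorname{Re}Z=\Omega/2$, and both sides pass to the limit.

**Proof of Proposition 1.** The principal power $\Psi^\alpha$ is holomorphic on $\mathcal T$. Since $D_\Sigma\subset D_{\|\Sigma\|I}$, each $\Psi\in D_\Sigma$ equals $\|\Sigma\|(I+\zeta)$ with $\|\zeta\|<1$. Von Neumann's inequality gives $\|\Psi^\alpha\|\le(2\|\Sigma\|)^\alpha$. Hence
$$[m]_\Sigma\le\sqrt p\,(2\|\Sigma\|)^\alpha,\qquad[m']_\Sigma\le p\,(2\|\Sigma\|)^{2\alpha}. \tag{6.2}$$
Now expand the square and apply Theorem 1. ∎

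Equip $\mathcal P$ with the invariant distance $\operatorname{dist}(A,B)=|\log(A^{-1/2}BA^{-1/2})|$.

**Lemma 1.** *Let $A$ be a $\mathcal P$-valued semialgebraic function of $W$, and fix $\Sigma$. There is a $\gamma\in(0,1]$ with the following property. If $0<\epsilon<\gamma/4$ and $h=\Phi(A)$, where $|\Phi|\le1$ and $\Phi$ is $C_0$-Lipschitz, then*
$$\int(1+|\Xi|)^{2\epsilon}\mu_h(d\Xi)\le C\|h\|_\Sigma^{2-8\epsilon/\gamma},$$
*and $C$ depends on $\Phi$ only through $C_0$.*

**Proof.** Extend $A$ by $I$ outside $\mathcal P$. It is $C^1$ off the zero set of some nonzero polynomial $q$. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth (Bochnak et al., 1998, Proposition 2.6.2). Applied on $\{(W,y):yq(W)=1\}$, this bounds the differential of $A$, in the invariant metric, by $C(1+|W|+|q(W)|^{-1})^k$ for some $k$.

Fix a small $\eta>0$. For all small $B\in\mathbb S$, on the event $\{|W|\le|B|^{-\eta},\ |q(W)|\ge|B|^\eta\}$, we have $|q|\ge|B|^\eta/2$ along the segment from $W$ to $W+B$. On that event, therefore, $\operatorname{dist}(A(W+B),A(W))\le|B|^{1/2}$.

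Since $q(W)$ is a nonzero polynomial in Gaussian variables, $P_\Sigma(|q(W)|\le x)=O(x^{\gamma_0})$ for some $\gamma_0>0$ (Carbery and Wright, 2001). Thus $E_\Sigma|h(W+B)-h(W)|^2\le C|B|^\gamma$ for some $\gamma\in(0,1]$ independent of $\Phi$. Moreover $f$ has bounded variation, so
$$\int\big(f(\cdot+B)^{1/2}-f^{1/2}\big)^2\le\int|f(\cdot+B)-f|\le C|B|.$$
Together these give
$$D(B):=E_\Sigma\int|g(V+B)-g(V)|^2dV\le\min\big(4\|h\|_\Sigma^2,\ C|B|^\gamma\big).$$
By Plancherel's theorem, $\int|\Xi|^{2\epsilon}d\mu_h$ is a constant multiple of $\int|B|^{-d-2\epsilon}D(B)\,dB$. To conclude, use $D(B)\le C\|h\|_\Sigma^{2-8\epsilon/\gamma}|B|^{4\epsilon}$ for $|B|\le1$, and $D(B)\le4\|h\|_\Sigma^2$ otherwise. ∎

**Proof of Theorem 2.** We separate $A$ from $\Sigma$ by a Taylor expansion on each cell of a covering of $\mathcal P$.

*The expansion.* Use orthonormal coordinates on $\mathbb S$. Choose $r>0$ so small that, for every complex symmetric $Y$ with coordinates of modulus at most $r$, we have $\|Y\|\le1/2$ and $|\arg v^*(I+Y)^{-1}v|<\vartheta-\pi/2$ for all $v\ne0$. Choose $\delta>0$ so that $\operatorname{dist}(I+Y,I)\le2\delta$ implies $|Y|\le r/2$.

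Let $\{A_j\}$ be a maximal $\delta$-separated subset of $\mathcal P$. By homogeneity, the balls $Q_j$ of radius $2\delta$ about the $A_j$ have bounded overlap. Normalizing the functions $(2\delta-\operatorname{dist}(\cdot,A_j))_+$ gives a uniformly Lipschitz partition of unity $\chi_j$.

For $\Psi\in\mathcal T$, put $\Psi_j=A_j^{1/2}\Psi A_j^{1/2}$. Each eigenvalue of $(I+Y)\Psi_j$ has the form $\lambda=v^*\Psi_jv/v^*(I+Y)^{-1}v$, so $|\arg\lambda|<\vartheta$. Also
$$|\lambda|\le2\|A_j\|\|\Psi\|,\qquad|\lambda|^{-1}\le2\|A_j^{-1}\|\|\Psi^{-1}\|. \tag{6.3}$$
A symmetric holomorphic function of the eigenvalues is holomorphic in the matrix. We can therefore write
$$\ell((I+Y)\Psi_j)=\sum_{\beta\in\mathbb N_0^d}(Y/r)^\beta m_{j\beta}(\Psi).$$
Each $m_{j\beta}$ is holomorphic on $\mathcal T$, and Cauchy's estimate bounds it by the supremum of the left side over the polydisc. Set
$$h_{j\beta}=\chi_j(A)\big((A_j^{-1/2}AA_j^{-1/2}-I)/r\big)^\beta,\qquad P_j=P_\Sigma(A\in Q_j).$$
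Then, with $|\beta|=\sum_i\beta_i$,
$$\ell(A\Sigma)=\sum_{j,\beta}m_{j\beta}(\Sigma)h_{j\beta},\qquad\|h_{j\beta}\|_\Sigma\le2^{-|\beta|}P_j^{1/2}. \tag{6.4}$$

*Counting the cells.* In terms of the log-eigenvalues $a_1>\dots>a_p$, the invariant volume on $\mathcal P$ has density proportional to $\prod_{i<k}\sinh((a_i-a_k)/2)$. This is at most $\operatorname{cond}^{p^2/8}$, because
$$\sum_{i<k}(a_i-a_k)=\sum_kk(p-k)(a_k-a_{k+1})\le\frac{p^2}4(a_1-a_p).$$
Since $\tau\ge\exp(\max_i|a_i|)$, the function $\operatorname{cond}^{-p^2/8}\tau^{-u}$ is integrable for every $u>0$. The balls of radius $\delta/2$ about the $A_j$ are disjoint and have equal volume. Hence $w_j(u)=\operatorname{cond}(A_j)^{p^2/8}\tau(A_j)^u$ satisfies
$$\sum_j\frac1{w_j(u)}<\infty\quad(u>0),\qquad\sum_jP_j\,w_j(t)(1+\|A_j\|)^{2s}<\infty, \tag{6.5}$$
where the second statement follows from (2.2).

*Case (i).* By (6.3), $[m_{j\beta}]_\Sigma\le C(1+\|A_j\|)^s$. Theorem 1, (6.4), (6.5) and the Cauchy–Schwarz inequality show that $\sum_{j,\beta}T_{m_{j\beta}}h_{j\beta}$ converges absolutely in every $L^2(P_\Sigma)$. So does the series in (6.4), and the two have the same expectation.

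*Case (ii).* Now (6.3) gives, for every $\epsilon>0$,
$$|m_{j\beta}(Z^{-1})|\le C\,\tau(A_j)^\epsilon(1+|Z|)^\epsilon\qquad(\operatorname{Re}Z\succeq\Omega/2).$$
Let $\phi$ be a smooth probability density with compact support in $\mathcal P$. On $\mathcal T$ we have $|\mathcal L\phi(Z)|\le\min(1,C/|Z|)$. So $m^x_{j\beta}(\Psi)=m_{j\beta}(\Psi)\mathcal L\phi(x\Psi^{-1})$ is disc-bounded for $x>0$, and it tends to $m_{j\beta}$ as $x\to0$.

The $h_{j\beta}$ are uniformly Lipschitz functions of $A$, bounded by one. By (6.1), Lemma 1 and dominated convergence, $T_{m^x_{j\beta}}h_{j\beta}$ converges in every $L^2(P_\Sigma)$ as $x\to0$. Its limit $U_{j\beta}$ has mean $m_{j\beta}(\Sigma)E_\Sigma h_{j\beta}$ and satisfies
$$\|U_{j\beta}\|_\Sigma\le C\,\tau(A_j)^\epsilon\big(2^{-|\beta|}P_j^{1/2}\big)^{1-\theta},\qquad\theta=4\epsilon/\gamma .$$
By Hölder's inequality,
$$\sum_j\tau(A_j)^\epsilon P_j^{\frac{1-\theta}2}\le\Big(\sum_jP_jw_j(t)\Big)^{\frac{1-\theta}2}\Big(\sum_j\tau(A_j)^{\frac{2\epsilon}{1+\theta}}w_j(t)^{-\frac{1-\theta}{1+\theta}}\Big)^{\frac{1+\theta}2}.$$
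Since $\operatorname{cond}\le\tau^2$, the last summand is at most $1/w_j(t/2)$ for small $\epsilon$. By (6.5), $\sum_{j,\beta}U_{j\beta}$ and the series in (6.4) converge absolutely in every $L^2(P_\Sigma)$, and they have the same expectation. ∎

### 6.2. Proofs for Section 3

**Proof of Theorem 3.** A risk difference is a finite sum of increments multiplied by probabilities. This proves sufficiency in (iii), and by Theorem 1 also in (i).

Conversely, let $L$ be universal and put $m=L(a,\cdot)-L(b,\cdot)$. For a Borel set $G$, compare the constant rule $b$ with the rule that switches to $a$ when $W\in G$. This gives a unique function $U_G$ of $W$ with
$$E_\Sigma U_G=m(\Sigma)P_\Sigma(W\in G)\quad\text{for all }\Sigma.$$
Taking $G=\mathbb S$ shows that $m$ extends holomorphically to $\mathcal T$. With $M(Z)=m(Z^{-1})$, we obtain
$$\int U_G\,e^{-Z\cdot W}d\nu_n=M(Z)\int_Ge^{-Z\cdot W}d\nu_n\qquad(Z\in\mathcal T). \tag{6.6}$$

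*Necessity in (i) and (ii).* We use the Dieudonné–Grothendieck theorem (Diestel and Uhl, 1977, Corollary I.3.3). It states that a map from a $\sigma$-field into a Banach space is bounded if its compositions with a separating family of continuous linear functionals are bounded and finitely additive.

Fix $\Sigma$, and apply this to $G\mapsto U_G\in L^1(P_\Sigma)$ with the functionals $E_{\Sigma'}$, $\Sigma'\preceq\Sigma$. It gives $K=\sup_GE_\Sigma|U_G|<\infty$. The measure $e^{-Z\cdot W}d\nu_n$ has total variation $\det(\operatorname{Re}Z)^{-n/2}$, and the supremum over $G$ of the modulus of its value on $G$ is at least a quarter of this. So (6.6) yields
$$|M(Z)|\le4K\det(\Sigma\operatorname{Re}Z)^{n/2}\qquad(\operatorname{Re}Z\succeq\Omega).$$
For $B\in\mathcal P$ and $\Xi\in\mathbb S$, the function $z\mapsto M(\Omega+i\Xi+zB)$ thus has polynomial growth on $\operatorname{Re}z\ge0$ and is bounded by $4K$ on the imaginary axis. By the Phragmén–Lindelöf principle it is bounded by $4K$ at $z=1$. Hence $[m]_{\Sigma/2}\le4K$, and $m$ is disc-bounded.

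*Insufficiency in (ii).* Let $n=p$, and let $f=\det(W)^{-1/2}$ on $\mathcal P$ and zero elsewhere. Suppose that for every bounded holomorphic $M$ on $\mathcal T$, the function $M(\Omega)$ has an unbiased estimator $U_M$. The map $M\mapsto U_M\in L^1(P_I)$ has a closed graph, since the functionals $E_{\Sigma'}$ with $\Sigma'\preceq I$ separate points. Hence $E_I|U_M|\le C\sup_{\mathcal T}|M|$.

We use the classical device of random signs. Take a nonzero $\phi\in C_c^\infty(\mathcal P)$ supported in a cube of side less than $2\pi$, and put $\phi_k(B)=\phi(B)e^{ik\cdot B}$ for $k\in\mathbb Z^d\subset\mathbb S$. All derivatives of $\phi(B)e^{-\Omega\cdot B}$ are bounded uniformly in $\Omega\in\mathcal P$, so $\sup_{\mathcal T}\sum_k|\mathcal L\phi_k|<\infty$.

The finite sums $M=\sum_k\pm\mathcal L\phi_k$ are therefore uniformly bounded, and $U_Mf=\sum_k\pm\phi_k*f$. Averaging over signs with Khintchine's inequality, and then using monotone convergence, gives
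$$\int_{\mathcal P}\Big(\sum_k|\phi_k*f(W)|^2\Big)^{1/2}e^{-\operatorname{tr}W}dW<\infty .$$
The numbers $\phi_k*f(W)$ are the Fourier coefficients of $B\mapsto\phi(B)f(W-B)$. That function must then lie in $L^2$ for almost every $W$. But $f^2$ is not integrable near any point of $\partial\mathcal P$, so this fails on the open set $\{\phi\ne0\}+\partial\mathcal P$.

Thus some bounded $M$ has no unbiased estimator. Replacing it by $M(Z)+\overline{M(\bar Z)}$ or by $i\big(M(Z)-\overline{M(\bar Z)}\big)$, we may take it real on $\mathcal P$. The loss $(a-M(\Omega))^2$, $a\in\mathbb R$, then has disc-bounded increments and is not universal.

*Necessity in (iii).* Let $V=(v,V_1)$ be a $p\times(n+1)$ matrix with orthonormal columns, and put $q(W)=\det(V'WV)$. Write $\partial$ for the gradient in $\Omega$. Since $q$ vanishes on the support of $\nu_n$, the operator $q(-\partial)$ annihilates the left side of (6.6). Therefore
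$$\int_G\big[q(W-\partial)M\big](\Omega)\,e^{-\Omega\cdot W}d\nu_n=0$$
for all $G$, so $q(W-\partial)M=0$ for every $W$ in the support. Take $W=tV_1V_1'$. The coefficient of $t^n$ gives $v'(\partial M)v=0$. As $v$ is an arbitrary unit vector, $M$ is constant. ∎

For Theorem 4 we pass to a space of holomorphic functions. Take $\Sigma=I$. For a function $h$ of $S$ in $L^2(P_I)$, put $\hat h(\zeta)=E_I[\Lambda_{I+\zeta}h]$ for $\|\zeta\|<1$. This map is injective, and a Gaussian integral gives
$$E_I\big[\Lambda_{I+\zeta}\overline{\Lambda_{I+\eta}}\big]=\det(I-\zeta\bar\eta)^{-n/2}. \tag{6.7}$$
So $h\mapsto\hat h$ is unitary onto the Hilbert space with reproducing kernel (6.7). We denote its norm by $\|\cdot\|_n$.

If $X\sim P_{I+\zeta}$ and $\tilde X\sim P_I$ are independent, then $\sqrt t\,X+\sqrt{1-t}\,\tilde X\sim P_{I+t\zeta}$. By Mehler's formula, the homogeneous part $\hat h_k$ of degree $k$ therefore corresponds to the Hermite component of $h$ of degree $2k$. In particular, polynomials correspond to polynomials, and
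$$\|\nabla h\|_I^2=\sum_k2k\|\hat h_k\|_n^2. \tag{6.8}$$

We need the description of this norm by Faraut and Korányi (1990). Under the action $\zeta\mapsto u\zeta u'$ of the unitary group, the polynomials split into inequivalent irreducible subspaces $V_\kappa$. These are indexed by partitions with at most $p$ rows, and the degree of $V_\kappa$ is the number of boxes of $\kappa$. For $n\ge p$,
$$\|f\|_n^2=\sum_\kappa\frac{\|f_\kappa\|_*^2}{(n/2)_\kappa},\qquad(n/2)_\kappa=\prod_{(i,j)\in\kappa}\frac{n-i+2j-1}2, \tag{6.9}$$
where $\|\cdot\|_*$ is the Fock norm with kernel $e^{\operatorname{tr}\zeta\bar\eta}$. The next computation is of the kind made by Arazy and Zhang (2003).

**Lemma 2.** *Let $n\ge p$. If $G$ is a polynomial of degree less than $k$ with values in the complex symmetric matrices, then*
$$\|\zeta\cdot G\|_n^2\le\frac{2k}{n-p+1}\|G\|_n^2 .$$

**Proof.** Let $\mathcal AG=\zeta\cdot G$, and let $f\in V_\kappa$ have degree $j\le k$. The Fock adjoint of $\mathcal A$ is the gradient $\partial$ in $\zeta$, and $\|\partial f\|_*^2=j\|f\|_*^2$. By Pieri's rule, $\partial f$ has components only in those $V_\lambda$ for which $\lambda$ is $\kappa$ with one box removed. By (6.9), the adjoint for $\|\cdot\|_n$ is
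$$\mathcal A^*f=\sum_\lambda\frac{(n/2)_\lambda}{(n/2)_\kappa}(\partial f)_\lambda .$$
Each ratio is at most $2/(n-p+1)$, so $\|\mathcal A^*f\|_n^2\le2j\|f\|_n^2/(n-p+1)$. The operator $\mathcal A\mathcal A^*$ commutes with the unitary group and hence preserves each $V_\kappa$. The bound follows. ∎

**Proof of Theorem 4.** Standardizing the data reduces the claim to $\Sigma=I$, and we may assume $[m]_I=1$. Theorem 1 bounds the left side by $2\|h\|_I$, so we may also assume that $n$ is large. With $m_0(\zeta)=m(I+\zeta)-m(I)$, the left side equals $\|m_0\hat h\|_n$.

Put $n'=\lceil(n+p+1)/2\rceil$ and $\theta=(11+c)/12$. Choose an integer $\beta\ge1$ with $2\theta^\beta\le e^{-1}$. We first show that, for every integer $K\in[\log n,\,n/\beta]$ and every vector polynomial $f$ of degree at most $K$,
$$\|m_0f\|_n\le C\log^2n\,\sqrt{K/n}\;\|f\|_n. \tag{6.10}$$
Let $J=\beta K\le n$, and let $m_J$ be the Taylor polynomial of $m_0$ of degree $J$. The bound on the Lebesgue constants, applied on each complex line through the origin, gives $\|m_J(\zeta)\|\le C\log n$ for $\|\zeta\|<1$.

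*The high degrees.* We compare two sample sizes. The ratio $(n'/2)_\kappa/(n/2)_\kappa$ is a product of factors $(n'-i+2j-1)/(n-i+2j-1)$, each lying in $[1/2,1]$. Since $n'\le(3+c)n/4$, the factors with $j\le n$ are at most $\theta$. A partition with more than $J$ boxes has at least $J$ boxes in its first $J$ columns. Using (6.9), then Theorem 1 at sample size $n'\ge p+1$, and then (6.9) again, we get
$$\|(m_0-m_J)f\|_n^2\le\theta^J\|(m_0-m_J)f\|_{n'}^2\le C\theta^J\log^2n\,\|f\|_{n'}^2\le C\theta^J2^K\log^2n\,\|f\|_n^2 .$$
Here $\theta^J2^K\le e^{-K}\le1/n$.

*The low degrees.* Write $m_J(\zeta)f=\zeta\cdot(N(\zeta)f)$, where $N(\zeta)$ is the integral over $t\in[0,1]$ of the matrix of first derivatives of $m_J$ at $t\zeta$. Since $m_J$ has degree at most $J$, it is bounded by $eC\log n$ on $\|\zeta\|<1+1/J$. A direction of unit Frobenius norm has operator norm at most one, so Cauchy's estimate gives
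$$\|N(\zeta)\|\le\int_0^1\frac{C\log n}{1+1/J-t}\,dt\le C\log^2n\qquad(\|\zeta\|<1).$$
Lemma 2 and Theorem 1 now yield
$$\|m_Jf\|_n^2\le\frac{2(J+K)}{n-p+1}\,C\log^4n\,\|f\|_n^2,$$
which proves (6.10).

*Summation.* Let $K_i=2^i\lceil\log n\rceil$ for $0\le i\le i_0$, where $K_{i_0}\le n/\beta<2K_{i_0}$. Split $\hat h=f_0+\dots+f_{i_0}+g$, where $f_0$ contains the degrees up to $K_0$, $f_i$ the degrees in $(K_{i-1},K_i]$, and $g$ the rest. By (6.8),
$$\sum_{i\ge1}K_i\|f_i\|_n^2\le\|\nabla h\|_I^2,\qquad\|g\|_n^2\le\frac\beta n\|\nabla h\|_I^2 .$$
Since $i_0=O(\log n)$, the Cauchy–Schwarz inequality gives
$$\sum_{i\ge0}\sqrt{K_i}\,\|f_i\|_n\le C\sqrt{\log n}\,\big(\|h\|_I+\|\nabla h\|_I\big).$$
Apply (6.10) to each $f_i$, and use $\|m_0g\|_n\le2\|g\|_n$. ∎

**Proof of Proposition 2.** The map $S\mapsto\psi(S)$ is Lipschitz for the Frobenius norm, and direct differentiation gives $\|\nabla S\|_\Sigma^2\le4M^2p^2/n$. So $h_1=\psi(S)$ satisfies $\|h_1\|_\Sigma+\|\nabla h_1\|_\Sigma\le C\sqrt p$. We have
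$$p\,(U_\alpha-L_\alpha)=\big(T_{m'}1-m'(\Sigma)\big)-2\big(T_mh_1-m(\Sigma)h_1\big)-2\big(T_m\Delta-m(\Sigma)\Delta\big).$$
Bound the first two terms by Theorem 4 and the third by Theorem 1, using (6.2). ∎

**Proof of Theorem 5.** Finite risk makes $\hat\Sigma$ square integrable. Suppose $U(W)$ is a URE. For an orthonormal basis $(B_j)$ of $\mathbb S$, with derivatives taken in $W$, put
$$\mathcal D\varphi=\sum_{j,k}\operatorname{tr}(\hat\Sigma B_j\hat\Sigma B_k)\,\partial_j\partial_k\varphi+2\sum_j\operatorname{tr}(\hat\Sigma B_j)\,\partial_j\varphi+p\varphi .$$
Unbiasedness says that
$$p\int U\varphi\,d\nu_n=\int\mathcal D\varphi\,d\nu_n \tag{6.11}$$
for $\varphi=e^{-Z\cdot W}$ with $Z\in\mathcal P$, and hence with $Z\in\mathcal T$. Every $\varphi\in C_c^\infty(\mathbb S)$ is a superposition of the functions $e^{-(I+i\Xi)\cdot W}$ with rapidly decreasing weight. So (6.11) holds for all such $\varphi$.

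*(i)* Regard $q$ as a function of $W$. Take $\varphi=\epsilon\chi\,g(q/\epsilon)$, where $\chi\ge0$ is a bump function near $nS_0/2$, and $g\in C_c^\infty(\mathbb R)$ has $g'(0)=1$. As $\epsilon\to0$, the left side of (6.11) tends to zero. So does every term on the right except
$$\int\epsilon^{-1}g''(q/\epsilon)\,\chi\operatorname{tr}[(\hat\Sigma\,\partial q)^2]\,d\nu_n .$$
This term tends to the integral over $\{q=0\}$, against a positive density, of
$$\chi\big(\operatorname{tr}[(A_-\partial q)^2]-\operatorname{tr}[(A_+\partial q)^2]\big).$$
That integral is nonzero when the support of $\chi$ is small, a contradiction.

*(ii)* Let $q(W)$ be the sum of the principal minors of order $n+1$, and let $\Pi$ be the projection onto $\ker W$. At a matrix of rank $n$, we have $q=0$, and $\partial q$ is $\Pi$ times the product of the nonzero eigenvalues. With $\varphi=\chi q^2$, (6.11) becomes
$$\int\chi\operatorname{tr}[(\hat\Sigma\,\partial q)^2]\,d\nu_n=0\qquad\text{for all }\chi\in C_c^\infty(\mathbb S).$$
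Hence $\Pi\hat\Sigma\Pi=0$ almost surely. Since $\hat\Sigma\succeq0$, this gives $\hat\Sigma\Pi=0$, contrary to the hypothesis.

*(iii)* Suppose the statistic $U$ has finite variance at one of these matrices. Then $\|U\|_I<\infty$. For fixed $v$, both its mean and the risk are analytic in $\gamma\in(-1,\infty)$, so they also agree for negative $\gamma$.

Put $\gamma=\lambda-1$ with $0<\lambda<1$. As in Onatski et al. (2013), let $\bar\Lambda$ be the average over uniform $v$ of the likelihood ratio
$$\Lambda_{I+\gamma vv'}=\lambda^{-n/2}e^{-(1/\lambda-1)v'Wv}.$$
For independent uniform $v$ and $w$, (6.7) and $n<p$ give
$$\|\bar\Lambda\|_I^2=E\big(1-\gamma^2(v'w)^2\big)^{-n/2}=\sum_k\frac{(n/2)_k(1/2)_k}{(p/2)_k\,k!}\gamma^{2k}\le(1-\gamma^2)^{-1/2}\le\lambda^{-1/2}.$$
So the risk averaged over $v$, which equals $E_I[U\bar\Lambda]$, is $O(\lambda^{-1/4})$.

On the other hand, $p\lambda^2L_H\ge(v'\hat\Sigma v-\lambda)^2$. For fixed $W$ of rank $n$, Laplace's method shows that $\Lambda_{I+\gamma vv'}\,dv$ converges weakly, as $\lambda\to0$, to a positive multiple of the uniform measure on the unit sphere of $\ker W$. Since $\Pi\hat\Sigma\Pi\ne0$ with positive probability, Fatou's lemma shows that $\lambda^2$ times the averaged risk has a positive lower limit. This contradicts the bound $O(\lambda^{-1/4})$. ∎

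### 6.3. Proofs for Section 4

**Proof of Proposition 3.** The estimator is semialgebraic. Each $\tilde\gamma_k$ is a weighted harmonic mean of the gaps $l_k-l_j$, so $0<\tilde\gamma_k\le l_1$. Thus
$$(l_{R+1}/p)\,I\preceq\hat\Sigma\preceq2l_1I .$$
All moments of $l_1$ are finite, which settles $L_\alpha$ by Proposition 1.

For $\Sigma=I$, the density of the eigenvalues is proportional to $\prod_il_i^{(n-p-1)/2}e^{-nl_i/2}\prod_{i<j}(l_i-l_j)$. Bounding $l_i-l_j$ by $l_i$ and integrating gives
$$P_\Sigma(l_{R+1}\le x)=O\big(x^{(n-R)(p-R)/2}\big).$$
The same holds for every $\Sigma$, since standardizing changes each eigenvalue by a bounded factor. The exponent exceeds $p^2/8$. By Hölder's inequality, (2.2) holds for $A=\hat\Sigma$ with $s=1/2$, and for $A=\hat\Sigma^{-1}$ with $s=0$. Theorem 2 gives the remaining UREs.

For the Haff loss, note that $1<b<4$. Let
$$q(S)=l_1-b\operatorname{tr}S/p,\qquad S_0=\operatorname{diag}(x,1,\dots,1),\qquad x=\frac{b(p-1)}{p-b}>1 .$$
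Then $q$ is smooth near $S_0$, $q(S_0)=0$ and $N=e_1e_1'-(b/p)I$. Near $S_0$, we have $\hat\rho=0$ where $q<0$ and $\hat\rho=1$ where $q>0$. Both branches of (4.1) are continuous there, with $A_-(S_0)=(x/b)I$ and $A_+(S_0)=S_0$. A direct computation gives
$$\frac{\operatorname{tr}[(A_-(S_0)N)^2]}{\operatorname{tr}[(A_+(S_0)N)^2]}=\frac{p-1}p\left(\frac1{b^2}+\frac{p-1}{(p-b)^2}\right).$$
The right side is convex in $b$, equals one at $b=1$, and is less than one at $b=4$ when $p\ge7$. It is therefore less than one on $(1,4)$, and Theorem 5(i) applies. ∎
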